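\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Rank One, Potentials, and Noise-Independent\\ Selection in Global Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which strategic interactions make the global game selection independent of the noise distribution, whatever the players' actions cost? We answer this for finite, strictly supermodular games with totally ordered actions, any number of players, and a scalar state. The selection is noise independent under every cost schedule if and only if marginal payoffs can be reweighted step by step into a potential, and each player has either constant weights or interaction rank one. Two-player games admit one further, explicit type of player. For $3\times3$ games the condition equates two cross-ratios, and for binary actions it is the existence of a weighted potential. When it fails, there is an open set of costs at which two arbitrarily close laws of i.i.d.\ symmetric noise select the lowest and the highest action profile. Freedom from better response cycles under all costs is neither necessary nor sufficient. If players act on the median of signals from many markets, the condition fails exactly when the number of markets changes the selection for some costs and some noise.
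\end{abstract}

\section{Introduction}

Global games turn a coordination problem with many equilibria into a model with one prediction. With strategic complementarities and a scalar state, a unique strategy profile survives iterated dominance as private noise vanishes \citep{cvd,fmp}. The survivor can depend on the shape of the noise, however, and an analyst rarely knows that shape.

\citet{golden} proposes low payoff rank as the structure that makes selection work. A two-player strictly supermodular game with payoff matrices of rank one has no better response cycle, while a game of rank two can have one. Yet rank one is easily lost. Charging a player for her own action typically raises the rank to two, although the way the players affect each other has not changed. It is natural to ask what is left of the rank-one property once costs are allowed, and which other games share it.

\medskip
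\noindent\textbf{This paper.} We fix the interaction and let each player's cost schedule be arbitrary, as it is when a tax or a fee is being designed. Costs can create cycles in a rank-one game. What they cannot destroy is the independence of the selection from the noise. We determine all finite strictly supermodular games with this property. Apart from one explicit two-player exception, rank one turns out to be the only way in which a player can depart from a weighted potential.

\medskip
\noindent\textbf{Contributions.} There are three.

\emph{First}, we prove the characterization (Theorem~\ref{thm:main}). The game must have a \emph{step potential}: a function whose increments equal the marginal payoffs, up to one positive weight for each step between adjacent actions. With three or more players, each player must in addition have constant weights or interaction rank one. With two players, a player may also splice these two forms. The converse is strong. If the condition fails, then near any smooth, symmetric, compactly supported density that is positive at zero there are two others under which i.i.d.\ noise selects opposite extreme profiles, on an open set of costs (Proposition~\ref{prop:nec}).

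\emph{Second}, we compare this property with two others. With three or more players it implies that, for almost all costs, some equilibrium is robust to incomplete information (Corollary~\ref{cor:robust}). It is logically independent of the absence of better response cycles. We show this by also determining the $3\times3$ games that are cycle-free under all costs (Section~\ref{sec:cycles}).

\emph{Third}, we apply the theorem to a scalar version of Golden's multi-market model, in which each player acts on the median of $M$ signals. The games that fail our condition are exactly those in which, for some costs and some noise, $M$ changes the selected equilibrium (Theorem~\ref{thm:markets}).

\medskip
\noindent\textbf{Scope of the results.} We work with a scalar state, where limit uniqueness always holds and the issue is which limit is reached. We make no claim about limit uniqueness under the matrix-valued signals of \citet{veiel} and \citet{golden}, and we do not use Veiel's theorem. Our characterization concerns all costs at once. A game that fails it can still be noise independent at particular costs.

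\medskip
\noindent\textbf{Related literature.} \citet{fmp} give an example of noise dependence. They also show that a local potential maximizer is selected under any noise, given a concavity condition on own payoffs. Weights attached to steps, and the idea of summing weighted indifference conditions, come from that paper. \citet{bdh} prove that the selection does not depend on the family of payoffs in which a game is embedded. They give a sufficient criterion by decomposition, and establish noise independence for two-player games in which one player has two actions. \citet{bd} establish it for symmetric $3\times3$ games. Such games need not have a monotone potential maximizer \citep{honda} or a robust equilibrium \citep{ot11}. Our theorem contains these two positive results and places the second in a full hypersurface of asymmetric games. \citet{oury} carries noise-independent selection over to multidimensional states.

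The closest converse results concern binary actions. \citet{ot20} show that a robust equilibrium of a generic binary-action supermodular game maximizes a monotone potential. \citet{mot} characterize by sequential obedience the profiles that some noise selects in such a game, and the random order of switches in our Proposition~\ref{prop:suf} is in their spirit. Our converse allows any number of actions and needs only i.i.d.\ symmetric noise. To our knowledge, the interactions that are noise independent under all costs have not been characterized before.

That interaction through a scalar index produces potential-like functions is an established idea \citep{mu04,dhz,jensen}. Coding theory has a parallel in thresholds that do not depend on the coupling kernel \citep{kru}. What is new here is that potentials and scalar indices, together with the spliced type, exhaust the possibilities.

\medskip
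\noindent\textbf{Outline.} Section~\ref{sec:model} sets up costs, step potentials and the selection. Section~\ref{sec:main} proves the characterization. Section~\ref{sec:cycles} treats cycles, Section~\ref{sec:markets} treats many markets, and Section~\ref{sec:disc} closes.

\section{Model}\label{sec:model}

\subsection{Games and costs}

There are $n\ge2$ players. Player $i$ has actions $A_i=\{0,\dots,m_i\}$, with $m_i\ge1$, and payoff $\pi_i\colon A\to\R$, where $A=\prod_iA_i$. A \emph{step} $e=(i,k)$, $1\le k\le m_i$, is the move of player $i$ from $k-1$ to $k$. Let $E$ be the set of steps. The marginal payoff of $e=(i,k)$ is
\[
D_e(a_{-i})=\pi_i(k,a_{-i})-\pi_i(k-1,a_{-i}).
\]
Throughout, the game is \emph{strictly supermodular}: each $D_{(i,k)}$ is strictly increasing in each $a_j$, $j\ne i$. Put $L=\max_{e,a}|D_e(a_{-i})|$.

A \emph{cost schedule} is a vector $c\in\R^E$, whose negative entries are subsidies. It defines the game
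\[
\pi^c_i(a)=\pi_i(a)-\sum_{k\le a_i}c_{ik}.
\]

A \emph{block} $b$ is a nonempty set of consecutive steps of one player. We write $D_b=\sum_{e\in b}D_e$ and $c_b=\sum_{e\in b}c_e$. A \emph{coarsening} is obtained by deleting some actions, possibly none, while keeping $0$ and $m_i$ for each player. It is strictly supermodular, and its steps are blocks that partition $E$.

\subsection{Interaction rank and step potentials}

Let $v_e=D_e-D_e(0)$. This function of $a_{-i}$ is nonnegative, nonzero and unaffected by costs.

\begin{definition}[Interaction rank]
The \emph{interaction rank} of player $i$ is the dimension of the span of $v_{i1},\dots,v_{im_i}$.
\end{definition}

Interaction rank one means that $\pi_i(a)=\varphi_i(a_i)\psi_i(a_{-i})$, up to a function of $a_i$ and a function of $a_{-i}$. It covers the rank-one payoffs of \citet{golden} with arbitrary costs.

\begin{definition}[Step potential]
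A \emph{step potential} is a function $P\colon A\to\R$ with weights $\lambda_e>0$ such that, for every step $e=(i,k)$ and every $a_{-i}$,
\begin{equation}\label{eq:pot}
P(k,a_{-i})-P(k-1,a_{-i})=\lambda_eD_e(a_{-i}).
\end{equation}
\end{definition}

If each player's weights are constant, this is a weighted potential \citep{ms}. It is enough that \eqref{eq:pot} hold up to a constant for each $e$, since constants can be absorbed by adding functions of single actions to $P$. Hence the existence of a step potential, and its weights, do not depend on costs.

For steps $e,e'$ of different players, let $\Delta_{e'}D_e>0$ be the increase in $D_e$ when $e'$ is taken. It is a function of the actions of third players. Taking double differences of $P$ gives
\begin{equation}\label{eq:cross}
\lambda_e\,\Delta_{e'}D_e=\lambda_{e'}\,\Delta_eD_{e'},
\end{equation}
so the weights are unique up to a common factor.

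For two players, define the positive matrices
\[
K^1_{kl}=\Delta_{(2,l)}D_{(1,k)},\qquad K^2_{kl}=\Delta_{(1,k)}D_{(2,l)}.
\]
The interaction rank of player $i$ is the rank of $K^i$. A step potential exists exactly when the \emph{ratio matrix} $(K^1_{kl}/K^2_{kl})$ has rank one. Necessity is \eqref{eq:cross}. For sufficiency, write the ratio as $\lambda_{2l}/\lambda_{1k}$ and take $P(a)=\sum_{k\le a_1,\,l\le a_2}\lambda_{1k}K^1_{kl}$, which satisfies \eqref{eq:pot} up to constants.

\begin{definition}[Types of player]\label{def:types}
In a game with a step potential, player $i$ is
\begin{itemize}
\item of \emph{potential type} if $\lambda_{i1}=\dots=\lambda_{im_i}$;
\item of \emph{rank-one type} if $v_{i1},\dots,v_{im_i}$ are proportional;
\item of \emph{spliced type} if $v_{i1},\dots,v_{i,m_i-1}$ are proportional and $\lambda_{i2}=\dots=\lambda_{im_i}$, or if $\lambda_{i1}=\dots=\lambda_{i,m_i-1}$ and $v_{i2},\dots,v_{im_i}$ are proportional.
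\end{itemize}
\end{definition}

A player with three actions is always spliced, because the conditions are then empty.

\subsection{The global game selection}

Fix a cost schedule $c$, a probability density $f$ on $\R^n$, and $\sigma>0$. The state $\theta\in\R$ has a flat prior. Player $i$ observes $x_i=\theta+\sigma\varepsilon_i$, where $\varepsilon\sim f$, and receives $\pi_i^c(a)+x_ia_i$. Given $x_i$, she therefore believes that $x_j=x_i+\sigma(\varepsilon_j-\varepsilon_i)$. The noise may be correlated across players. We call it \emph{regular} if the $\varepsilon_i$ are i.i.d.\ with a smooth, symmetric, compactly supported density $g$ satisfying $g(0)>0$. For i.i.d.\ noise we write $g$ in place of $f$.

This is the simplified game to which \citet{fmp} reduce their general model. Under their assumptions, the selection defined below is the same for other priors and other embeddings of $\pi^c$ \citep{fmp,bdh}. The next two lemmas are versions of their limit uniqueness theorem. We include proofs because we need a uniform estimate and unbounded noise.

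A \emph{threshold vector} is a $t\in\R^E$ with $t_{i1}\le\dots\le t_{im_i}$ for each $i$. It prescribes the action $\#\{k:t_{ik}\le x_i\}$. The \emph{blocks of $t$} are the maximal blocks on which $t$ is constant. For a threshold vector $s$ and a step $e$ of player $i$, define
\begin{equation}\label{eq:J}
J_e(s,f)=\mathbb{E}\,D_e(a^e_{-i}),\qquad a^e_j=\#\{l:s_{jl}-\varepsilon_j\le s_e-\varepsilon_i\}.
\end{equation}
If the opponents follow $t$, the expected gain from step $e$ at the signal $t_e$ is
\[
\gamma_e=J_e(t/\sigma,f)+t_e-c_e .
\]
The vector $t$ is an equilibrium if and only if
\begin{equation}\label{eq:eq}
\text{on each block of $t$, the $\gamma_e$ sum to $0$ and all initial partial sums are $\le0$.}
\end{equation}
To see this, note that the expected gain from each step is continuous and strictly increasing in the signal. In equilibrium, the actions just below and just above a block are both optimal at its threshold, which gives \eqref{eq:eq}. Conversely, under \eqref{eq:eq} every final segment of a block is profitable above its threshold, and every initial segment is unprofitable below it. So the prescribed action is optimal.

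\begin{lemma}[Uniqueness and stability]\label{lem:stab}
There is a unique threshold equilibrium $t^\sigma(c,f)$. Up to the actions taken at thresholds, it is the only strategy profile that survives iterated strict dominance. Moreover,
\begin{equation}\label{eq:lip}
\|t^\sigma(c,f)-t^\sigma(c',f')\|_\infty\le\|c-c'\|_\infty+L\|f-f'\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
A best response to monotone strategies has thresholds bounded by $L+\|c\|_\infty$. Iterating best responses from the lowest and the highest strategy profile gives two monotone sequences of threshold vectors. Their limits are equilibria, and they bound all surviving strategies \citep{mr,fmp}. It thus suffices to prove \eqref{eq:lip} for arbitrary threshold equilibria $t$ and $t'$.

First let $f=f'$. Suppose that $d=\max_e(t_e-t'_e)$ exceeds $\|c-c'\|_\infty$ and is attained at $e=(i,k)$. Compare player $i$ at signal $t_e$ in the first game and at signal $t_e'=t_e-d$ in the second. Since $t-d\one\le t'$, she faces weakly higher actions in the first game for every $\varepsilon$. Each of her steps is therefore strictly more profitable there. But an action below $k$ is optimal in the first game, and an action at least $k$ is optimal in the second. This is a contradiction. Exchanging the games gives \eqref{eq:lip} for $f=f'$.

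In general, \eqref{eq:eq} shows that $t$ is an equilibrium under $f'$ for the costs $c+J(t/\sigma,f')-J(t/\sigma,f)$. These lie within $L\|f-f'\|_1$ of $c$.
\end{proof}

\begin{lemma}[The limit]\label{lem:limit}
The limit $\tau(c,f)=\lim_{\sigma\to0}t^\sigma(c,f)$ exists and satisfies the bound \eqref{eq:lip}. It is unchanged when the noise is rescaled, and $\tau(c+r\one,f)=\tau(c,f)+r\one$ for $r\in\R$.
\end{lemma}

\begin{proof}
Choose $\sigma_\nu\to0$ such that $t^\nu=t^{\sigma_\nu}(c,f)$ converges to some $\tau$. For $0<\sigma\le\sigma_\nu$ put $t=\tau+(\sigma/\sigma_\nu)(t^\nu-\tau)$. For large $\nu$, this is a threshold vector with the same blocks as $t^\nu$.

If $\tau_e=\tau_{e'}$, then $(t_e-t_{e'})/\sigma=(t^\nu_e-t^\nu_{e'})/\sigma_\nu$. If $\tau_e>\tau_{e'}$, both quotients tend to $+\infty$ with $\nu$, uniformly in $\sigma$. Hence $J(t/\sigma,f)-J(t^\nu/\sigma_\nu,f)\to0$ uniformly in $\sigma$. By \eqref{eq:eq}, $t$ is the equilibrium at scale $\sigma$ for costs that tend to $c$ uniformly in $\sigma$. Now \eqref{eq:lip} gives $\sup_{\sigma\le\sigma_\nu}\|t^\sigma(c,f)-\tau\|_\infty\to0$. The remaining claims follow from \eqref{eq:lip} and \eqref{eq:eq}.
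\end{proof}

\begin{definition}[Selection]
The noise $f$ \emph{selects} $a$ in $\pi^c$ if $\tau_{ik}(c,f)<0$ for $k\le a_i$ and $\tau_{ik}(c,f)>0$ for $k>a_i$. The game is \emph{noise independent for all costs} if there is no $c$ at which two densities select different profiles.
\end{definition}

On each line $c+\R\one$, a given $f$ selects a profile at all but finitely many points. Shifting costs along such lines shows that noise independence for all costs is equivalent to $\tau(c,f)$ not depending on $f$, for every $c$.

\section{Main result: potentials and rank one exhaust noise independence}\label{sec:main}

The argument has three parts. The first two show that noise independence for all costs is equivalent to every coarsening having a step potential. The third identifies the games with that property.

\subsection{Step potentials pin down the thresholds}

\begin{proposition}[Sufficiency]\label{prop:suf}
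If every coarsening has a step potential, then $\tau(c,f)$ does not depend on $f$.
\end{proposition}

\begin{proof}
Fix $c$, and fix one step potential for each coarsening. We show that every coordinate of $\tau(c,f)$ lies in a finite set that does not depend on $f$.

Take a sequence $\sigma\to0$ along which the blocks of $t=t^\sigma(c,f)$ stay the same. They are the steps of a coarsening, with step potential $(P,\lambda)$. Give each block $b$ of player $i$ the random time $t_b/\sigma-\varepsilon_i$. These times are almost surely distinct. Taking the blocks in order of time traces an increasing path in the coarsening, from the lowest profile to the highest. Let $a^b_{-i}$ be the opponents' position when $b$ is taken. By \eqref{eq:J} and \eqref{eq:eq},
\begin{equation}\label{eq:indiff}
\mathbb{E}\,D_b(a^b_{-i})+|b|\,t_b=c_b .
\end{equation}

Let $r$ be a coordinate of $\tau(c,f)$, and let $\mathcal C$ be the set of blocks whose thresholds converge to $r$. Let $a^-$ be the profile reached by taking all blocks with limit below $r$, and $a^+$ the profile reached by also taking those in $\mathcal C$. With probability tending to one, the path runs from $a^-$ to $a^+$ using exactly the blocks of $\mathcal C$. On this event \eqref{eq:pot} telescopes:
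\[
\sum_{b\in\mathcal C}\lambda_bD_b(a^b_{-i})=P(a^+)-P(a^-).
\]
Multiply \eqref{eq:indiff} by $\lambda_b$, sum over $\mathcal C$, and let $\sigma\to0$. The result is
\[
r=\frac{\sum_{b\in\mathcal C}\lambda_bc_b-P(a^+)+P(a^-)}{\sum_{b\in\mathcal C}\lambda_b|b|}.
\]
There are finitely many coarsenings and finitely many pairs $a^-,a^+$, so $r$ lies in a finite set determined by $c$.

By Lemma~\ref{lem:limit}, $\alpha\mapsto\tau(c,(1-\alpha)f+\alpha f')$ is continuous on $[0,1]$. It has finite range, so it is constant.
\end{proof}

The proof does not need to know which actions are skipped in equilibrium. This is why no concavity assumption appears.

\subsection{Without a step potential, the noise moves every margin}

A step potential imposes one linear identity on the numbers $J_e$. The next lemma shows that without one, the noise can move them all independently, even if it must stay i.i.d.\ and symmetric. The method is the familiar one of computing the first variation of a line integral from the curl of its integrand.

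\begin{lemma}[Open range]\label{lem:open}
Suppose the game has no step potential. Let $g_0$ be regular and $\eta>0$. There are a threshold vector $s$ whose blocks are single steps, and a regular $g$ with $\|g-g_0\|_1<\eta$, such that for every $\eta'>0$ the set
\[
\{J(s,g'): g'\text{ regular},\ \|g'-g\|_1<\eta'\}
\]
is a neighborhood of $J(s,g)$ in $\R^E$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ with $g_0>0$ on $[-\rho,\rho]$. Let $\mathcal H$ be the space of smooth odd functions with compact support in $(-\rho,\rho)$. If $g$ is regular and positive on $[-\rho,\rho]$, with distribution function $G$, then for $h\in\mathcal H$ with small $C^1$ norm, $G+h$ is the distribution function of another such density.

\medskip
\noindent\textbf{Step 1: An integral formula.}
For a step $e$ of player $i$ and $u\in\R^E$, put
\[
\Pi_e(u)=\sum_{a_{-i}}D_e(a_{-i})\prod_{j\ne i}(u_{j,a_j}-u_{j,a_j+1}),\qquad u_{j0}=1,\quad u_{j,m_j+1}=0 .
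\]
This polynomial is affine in the variables of each opponent and does not involve those of player $i$. Identify a profile $a$ with the point whose coordinate $u_{jl}$ is $1$ for $l\le a_j$ and $0$ otherwise. At that point $\Pi_e=D_e$, and $\partial_{e'}\Pi_e=\Delta_{e'}D_e$ for steps $e'$ of opponents. Conditioning on $\theta=s_e-\varepsilon_i$ in \eqref{eq:J} and using the symmetry of $g$ gives
\begin{equation}\label{eq:int}
J_e(s,g)=\int\Pi_e(u(\theta))\,g(\theta-s_e)\,d\theta,\qquad u_{e'}(\theta)=G(\theta-s_{e'}).
\end{equation}

\medskip
\noindent\textbf{Step 2: The obstruction.}
For $\lambda\in\R^E$, with no sign restriction, let
\[
\Omega^\lambda_{ee'}=\lambda_e\,\partial_{e'}\Pi_e-\lambda_{e'}\,\partial_e\Pi_{e'} .
\]
This is antisymmetric in $(e,e')$ and vanishes when the two steps belong to one player. Otherwise it is a polynomial in the variables of third players only.

We claim that $\Omega^\lambda\not\equiv0$ when $\lambda\ne0$. Suppose that $\Omega^\lambda\equiv0$. Evaluating at a profile gives \eqref{eq:cross}, so all $\lambda_e$ have the same strict sign, which we may take to be positive. The field $(\lambda_e\Pi_e)_e$ has a symmetric Jacobian, so it is the gradient of a polynomial. Taking step $e$ changes only $u_e$, from $0$ to $1$, and $\Pi_e$ does not depend on $u_e$. The polynomial, restricted to profiles, therefore satisfies \eqref{eq:pot}. This contradicts the hypothesis.

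\medskip
\noindent\textbf{Step 3: The first variation.}
Let $\dot J(h)\in\R^E$ be the derivative of \eqref{eq:int} as $G$ moves in the direction $h\in\mathcal H$. Integrating by parts the term that contains $h'$ gives
\[
\dot J_e(h)=\sum_{e'}\int\partial_{e'}\Pi_e(u(\theta))\bigl[h(\theta-s_{e'})g(\theta-s_e)-h(\theta-s_e)g(\theta-s_{e'})\bigr]\,d\theta .
\]
Multiply by $\lambda_e$, sum over $e$, and exchange $e$ and $e'$ in the first term. Then
\[
\lambda\cdot\dot J(h)=-\int h(z)W(z)\,dz,
\]
where
\[
W(z)=\sum_{e\ne e'}g(z+s_e-s_{e'})\,\Omega^\lambda_{ee'}\bigl((G(z+s_e-s_{e''}))_{e''}\bigr)
\]
and $e''$ runs over the steps of third players. If $\lambda\cdot\dot J(h)=0$ for all $h\in\mathcal H$, then $W(z)=W(-z)$ on $(0,\rho)$.

For ordered pairs $e\ne e'$ put
\[
X_{ee'}(z)=G(z+s_e-s_{e'}),\qquad Y_{ee'}(z)=g(z+s_e-s_{e'}).
\]
In $W(-z)$, exchange $e$ and $e'$, and use $g(-x)=g(x)$, $G(-x)=1-G(x)$ and the antisymmetry of $\Omega^\lambda$. This gives $W(z)-W(-z)=Q_\lambda(X(z),Y(z))$, where
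\[
Q_\lambda(X,Y)=\sum_{e\ne e'}Y_{ee'}\Bigl[\Omega^\lambda_{ee'}\bigl((X_{ee''})_{e''}\bigr)+\Omega^\lambda_{ee'}\bigl((1-X_{e''e'})_{e''}\bigr)\Bigr].
\]
The polynomial $Q_\lambda$ is linear in $\lambda$ and does not depend on $s$ or $G$. The two terms in each bracket involve disjoint sets of variables. So $Q_\lambda\equiv0$ would imply $\Omega^\lambda_{ee'}(w)+\Omega^\lambda_{ee'}(w')=0$ for all $w,w'$, and hence $\Omega^\lambda\equiv0$. By Step 2, $Q_\lambda$ is a nonzero polynomial for every $\lambda\ne0$.

\medskip
\noindent\textbf{Step 4: Choice of $s$ and $g$.}
Let $d=|E|$ and pick distinct $z_1,\dots,z_d\in(0,\rho)$. Number the steps so that each player's steps appear in increasing order, and let $s$ be a small positive multiple of $(2,4,\dots,2^d)$. Then the points $z_r+s_e-s_{e'}$, for $1\le r\le d$ and $e\ne e'$, are distinct and lie in $(0,\rho)$.

A small perturbation from $\mathcal H$ can adjust the values of $G$ and $g$ at all these points independently. Thus there are nonempty open sets $O_1,\dots,O_d$ with the following property. Every choice of $p_r\in O_r$ is realized as $p_r=(X(z_r),Y(z_r))$, $r=1,\dots,d$, by a regular $g$ that is positive on $[-\rho,\rho]$ and within $\eta$ of $g_0$.

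Choose the $p_r$ in turn, starting from $\Lambda_0=\R^E$. If $\Lambda_{r-1}\ne\{0\}$, take a nonzero $\lambda\in\Lambda_{r-1}$ and a point $p_r\in O_r$ at which $Q_\lambda$ does not vanish. Otherwise take any $p_r\in O_r$. Let $\Lambda_r=\{\lambda\in\Lambda_{r-1}:Q_\lambda(p_r)=0\}$. The dimension falls at each stage until it is zero, so $\Lambda_d=\{0\}$.

For the resulting $g$, Step 3 shows that no nonzero $\lambda$ is orthogonal to the range of $\dot J$. Hence there are $h_1,\dots,h_d\in\mathcal H$ whose images form a basis of $\R^E$. The map $y\mapsto J(s,g+\sum_ry_rh_r')$ is polynomial and has an invertible derivative at $y=0$. The inverse function theorem completes the proof.
\end{proof}

\begin{proposition}[Necessity]\label{prop:nec}
Suppose some coarsening has no step potential. For every regular $g_0$ and every $\eta>0$, there are regular $g,g'$ within $\eta$ of $g_0$ in $L^1$, and a nonempty open set of cost schedules, on which $g$ selects the lowest profile and $g'$ selects the highest.
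\end{proposition}

\begin{proof}
We use the following observation. Suppose that, on each block of a threshold vector $s$, the entries of $c-J(s,f)$ sum to zero and have nonnegative initial partial sums. By \eqref{eq:eq}, $\sigma s$ is then the equilibrium for the costs $c+\sigma s$. By \eqref{eq:lip}, $\tau(c,f)=0$.

Apply Lemma~\ref{lem:open} to the coarsening to obtain $s$ and $g$. Extend $s$ to $E$ by making it constant on each step $b$ of the coarsening. The blocks of $s$ are then these $b$. For any noise, $\sum_{e\in b}J_e(s,\cdot)$ is the $b$-coordinate of the coarsening's map $J$.

Define $z\in\R^E$ to be $1$ on the first step and $-1$ on the last step of each block with at least two steps, and $0$ elsewhere. Put $c=J(s,g)+z$. By the observation, $\tau(c,g)=0$.

For small $\delta>0$, Lemma~\ref{lem:open} provides a regular $g'$, as close to $g$ as we wish, with
\[
\sum_{e\in b}J_e(s,g')=\sum_{e\in b}J_e(s,g)+\delta|b|\qquad\text{for all }b .
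\]
The vector $c+\delta\one-J(s,g')$ has zero sum on each block. It is close to $z$, so its proper initial partial sums are close to $1$. By the observation, $\tau(c+\delta\one,g')=0$.

At $c^*=c+\frac\delta2\one$ we thus have $\tau(c^*,g)=\frac\delta2\one$ and $\tau(c^*,g')=-\frac\delta2\one$. By Lemma~\ref{lem:limit}, the signs persist whenever the costs are within less than $\delta/2$ of $c^*$.
\end{proof}

\subsection{Which step potentials survive the deletion of actions}

Call a block \emph{admissible} if $n\ge3$, or if $n=2$ and the block does not contain all of its player's steps.

\begin{lemma}[Merging steps]\label{lem:merge}
Suppose the game has a step potential $(P,\lambda)$. Every coarsening has a step potential if and only if, for each admissible block $b$, there is $\mu_b>0$ with
\begin{equation}\label{eq:merge}
\sum_{e\in b}\lambda_ev_e=\mu_b\sum_{e\in b}v_e .
\end{equation}
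\end{lemma}

\begin{proof}
Assume \eqref{eq:merge}. If all steps of a coarsening are admissible blocks, the restriction of $P$ satisfies \eqref{eq:pot} up to constants, with weights $\mu_b$. Otherwise $n=2$ and one player has a single step. The ratio matrix then has one row or one column, so it has rank one.

Conversely, let $b$ be an admissible block of player $i$. Consider the coarsening that merges $b$ and nothing else, with step potential $(P',\lambda')$. By admissibility, the steps outside $b$ belong to at least two players. Apply \eqref{eq:cross} in both games to pairs of such steps, with third players at action $0$. It shows that $\lambda'$ is proportional to $\lambda$ outside $b$, and we normalize so that they are equal there.

No step of an opponent of $i$ then changes $P'-P$, so $P'-P$ depends on $a_i$ alone. Its change across $b$ is $\lambda'_bD_b-\sum_{e\in b}\lambda_eD_e$, which is therefore constant in $a_{-i}$. Subtracting the value at $a_{-i}=0$ gives \eqref{eq:merge}.
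\end{proof}

\begin{lemma}[Classification]\label{lem:class}
Condition \eqref{eq:merge} holds for all admissible blocks of a player if and only if she is of potential type, of rank-one type, or, when $n=2$, of spliced type.
\end{lemma}

\begin{proof}
We drop the player index and write $m$ for her number of steps. Condition \eqref{eq:merge} holds on any block where the $\lambda_k$ are equal or the $v_k$ are proportional. This settles the first two types. When $n=2$, an admissible block omits the first or the last step, which settles the spliced type.

For the converse, assume \eqref{eq:merge}, and suppose that the player is of neither of the first two types. Then $m\ge2$. If $n=2$ and $m=2$, she is spliced. In all other cases every pair of adjacent steps is admissible.

Call $k$ a \emph{weight break} if $\lambda_k\ne\lambda_{k+1}$, and a \emph{direction break} if $v_k$ and $v_{k+1}$ are not proportional. Breaks of both kinds exist. No index is of both kinds, by \eqref{eq:merge} for $\{k,k+1\}$. Choose a weight break $p$ and a direction break $q$ with $|p-q|$ minimal. Suppose that $p<q$; the other case is its mirror image.

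There is no break strictly between $p$ and $q$. So $v_p,\dots,v_q$ are proportional and $\lambda_{p+1}=\dots=\lambda_{q+1}$. For $b=\{p,\dots,q+1\}$,
\[
\sum_{k\in b}\lambda_kv_k-\lambda_{q+1}\sum_{k\in b}v_k=(\lambda_p-\lambda_{q+1})\,v_p\ne0 .
\]
But $\sum_{k\in b}v_k$ is not proportional to $v_p$, because $v_{q+1}$ is not. Hence \eqref{eq:merge} fails on $b$, and $b$ is not admissible. This forces $n=2$, $p=1$ and $q+1=m$, so the player is spliced.
\end{proof}

\subsection{The characterization}

\begin{theorem}[Noise independence for all costs]\label{thm:main}
For a finite strictly supermodular game with totally ordered actions and $n\ge2$ players, the following are equivalent.
\begin{enumerate}
\item[(a)] The game is noise independent for all costs.
\item[(b)] There is no cost schedule at which two regular noise laws select different profiles.
\item[(c)] Every coarsening has a step potential.
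\item[(d)] The game has a step potential, and every player is of potential type, of rank-one type, or, when $n=2$, of spliced type.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (b) is a special case of (a). Proposition~\ref{prop:nec} shows that (b) implies (c), and Proposition~\ref{prop:suf} that (c) implies (a). Lemmas~\ref{lem:merge} and~\ref{lem:class} show that (c) and (d) are equivalent.
\end{proof}

Condition (d) can be checked directly from the payoffs. It goes well beyond weighted potential games. For example, take
\[
\pi_i(a)=\varphi_i(a_i)\sum_{j\ne i}w_{ij}\chi_j(a_j),
\]
with $w_{ij}=w_{ji}>0$ and arbitrary strictly increasing $\varphi_i$ and $\chi_i$. Every player has rank one, and $\sum_{i<j}w_{ij}\chi_i(a_i)\chi_j(a_j)$ is a step potential.

\subsection{Consequences for small games and for robustness}

\begin{corollary}\label{cor:cases}
Let the game be strictly supermodular.
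\begin{enumerate}
\item[(i)] If all players have two actions, it is noise independent for all costs if and only if it has a weighted potential.
\item[(ii)] If $n=2$ and both players have interaction rank one, it is noise independent for all costs. This covers every two-player game in which one player has two actions.
\item[(iii)] If it is a $3\times3$ game, it is noise independent for all costs if and only if
\begin{equation}\label{eq:ratio}
\frac{K^1_{11}K^1_{22}}{K^1_{12}K^1_{21}}=\frac{K^2_{11}K^2_{22}}{K^2_{12}K^2_{21}} .
\end{equation}
\item[(iv)] If $n=2$, $m_1,m_2\ge2$, and it is noise independent for all costs, then deleting both highest actions leaves a weighted potential game or a game in which both interaction ranks are one.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) each player has a single weight. In (ii) the ratio of two positive rank-one matrices has rank one. In (iii) both players are spliced whenever a step potential exists, and \eqref{eq:ratio} says that the ratio matrix has rank one.

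In (iv) the smaller game inherits the step potential. A spliced player who loses her last step is of potential or rank-one type. By \eqref{eq:cross}, $K^1$ and $K^2$ differ by diagonal scalings and so have equal rank. Either both ranks are one or both players are of potential type.
\end{proof}

In a symmetric game $K^2$ is the transpose of $K^1$, so \eqref{eq:ratio} holds automatically. This explains the theorem of \citet{bd}. By (iv), the spliced type can be removed by deleting one action per player.

We turn to robustness to incomplete information in the sense of \citet{km}. \citet{mu05} prove that a monotone potential maximizer of a supermodular game is robust. We use a special case. Suppose that $a^*$ uniquely maximizes $V\colon A\to\R$. Suppose also that, for every player $i$ and every belief on $A_{-i}$, the function $V$ and her payoff have a common best response within $\{a_i\le a_i^*\}$, and a common best response within $\{a_i\ge a_i^*\}$. Then $a^*$ is robust.

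\begin{corollary}[Robust equilibria]\label{cor:robust}
Suppose the game has a step potential and every player is of potential or rank-one type. Then $\pi^c$ has a robust equilibrium for all $c$ outside a finite union of hyperplanes. In particular, this holds if $n\ge3$ and the game satisfies (b) of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Fix $c$. For a player of potential type let $B_i=A_i$. Any other player has rank one. Her expected payoffs, relative to action $0$, are then affine functions of the number $y=\mathbb{E}\,v_{i1}$, with slopes strictly increasing in $a_i$. Let $B_i$ consist of the actions that are uniquely optimal for some $y\in\R$. It contains $0$ and $m_i$. The gain across a block $b$ between adjacent elements of $B_i$ has the sign of $y-y_b$, where the breakpoints $y_b$ increase with the block. For every $y$, a deleted action is no better than one of its two neighbors in $B_i$.

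Condition \eqref{eq:merge} holds for all blocks. We can therefore choose $V=P-\sum_ih_i(a_i)$ so that $V$ changes by $\mu_b(D_b-c_b)$ across each step $b$ of the coarsening $\prod_iB_i$, for all $a_{-i}\in A_{-i}$. Take $h_i$ so large outside $B_i$ that replacing a deleted action by any retained one raises $V$.

On $\prod_iB_i$, a difference between two values of $V$ is a nonconstant affine function of $c$. There are finitely many coarsenings. So $V$ has a unique maximizer $a^*\in\prod_iB_i$ unless $c$ lies on one of finitely many hyperplanes.

For a player of potential type, differences in $V$ are a fixed positive multiple of differences in $\pi_i^c$. For any other player, consider either side of $a_i^*$. Start at the lowest action on that side and take exactly those blocks on that side with $y_b\le y$. The resulting action is optimal there for both $V$ and $\pi_i^c$. The result of Morris and Ui applies.
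\end{proof}

Thus, with three or more players, passing the test of i.i.d.\ symmetric noise under all costs yields robustness to arbitrary information structures under almost all costs. The contrast with two players is instructive: a symmetric $3\times3$ supermodular game can have no robust equilibrium \citep{ot11}.

\section{Sharpness: cycles neither cause nor signal noise dependence}\label{sec:cycles}

A better response cycle is a closed sequence of unilateral strict improvements. Like noise independence, freedom from such cycles can be demanded under all costs. The two demands already differ in $3\times3$ games.

\begin{proposition}[Cycles under arbitrary costs]\label{prop:cyc}
A strictly supermodular $3\times3$ game has no better response cycle under any cost schedule if and only if
\begin{equation}\label{eq:cyc}
(K^1_{11}-K^1_{22})(K^2_{11}-K^2_{22})\ge0\quad\text{and}\quad(K^1_{12}-K^1_{21})(K^2_{12}-K^2_{21})\ge0 .
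\end{equation}
\end{proposition}

\begin{proof}
A cycle survives small changes in costs, so we may assume that no player is ever indifferent. In a shortest cycle, two nonconsecutive profiles cannot share a row or a column, since the improvement between them would shorten the cycle. Hence the movers alternate and the length is at most six. Strictly supermodular games have no cycle of length four \citep[Proposition~4.2]{golden}, so the length is six.

The profiles that player 1 leaves form the graph of a permutation $p$ of $\{0,1,2\}$. Those she enters form the graph of a permutation $q$. The two disagree everywhere, which means that they are distinct and have the same parity. Conversely, every such pair defines a closed path of length six.

Let $T^i_p=\sum_a\pi_i(a,p(a))$. Around the path, player 1's gains add up to $T^1_q-T^1_p$ and player 2's to $T^2_p-T^2_q$, whatever the costs. Each player's two costs can be chosen to make her three gains equal. So some costs produce a cycle exactly when $T^1_q-T^1_p$ and $T^2_q-T^2_p$ have strictly opposite signs for some such pair.

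Write $K=K^i$. Up to a common constant, the values of $T^i$ are
\begin{align*}
\text{even:}&\quad 2K_{11}+K_{12}+K_{21}+K_{22},\quad K_{11}+K_{12},\quad K_{11}+K_{21};\\
\text{odd:}&\quad 2K_{11}+K_{12}+K_{21},\quad K_{11}+K_{12}+K_{21}+K_{22},\quad K_{11}.
\end{align*}
Up to sign, four of the six differences within a parity class are sums of three entries of $K$. These have the same sign for both players. The other two are $K_{12}-K_{21}$ and $K_{11}-K_{22}$.
\end{proof}

\begin{example}[Cycles without noise dependence]\label{ex:a}
Let $\pi_1=\varphi(a_1)a_2$ and $\pi_2=\psi(a_1)a_2$, where $\varphi=(0,2,3)$ and $\psi=(0,1,3)$. Both payoff matrices have rank one, so the game is noise independent for all costs. With costs $(c_{11},c_{12})=(\frac13,\frac73)$ and $(c_{21},c_{22})=(-\frac13,\frac83)$, each move of
\[
(1,0)\to(0,0)\to(0,1)\to(2,1)\to(2,2)\to(1,2)\to(1,0)
\]
gains $\frac13$ for the mover.
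\end{example}

\begin{example}[Noise dependence without cycles]\label{ex:b}
Let $\pi_1=a_1a_2$. Let $\pi_2=a_1a_2$, except that $\pi_2(2,2)=4+\eta$ with $\eta>0$. All entries of $K^1$ equal one, so \eqref{eq:cyc} holds and no costs produce a cycle. The two sides of \eqref{eq:ratio} are $1$ and $1+\eta$. On an open set of costs, one regular noise law therefore selects $(0,0)$ and another selects $(2,2)$.
\end{example}

\begin{remark}[Margins]
Example~\ref{ex:b} comes arbitrarily close to a game with rank-one payoffs, so our property has no counterpart to Golden's margin theorem. Its failure is small, however. Let $\tilde\pi$ be strictly supermodular and within sup-distance $\delta$ of a game $\pi$ that is noise independent for all costs. The two maps $J$ differ by at most $2\delta$. By \eqref{eq:eq}, an equilibrium for $\tilde\pi$ is an equilibrium for $\pi$ under costs changed by at most $2\delta$. Hence the limit thresholds of $\tilde\pi$ under any two densities differ by at most $4\delta$.
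\end{remark}

\section{Many markets: when the number of signals changes the selection}\label{sec:markets}

In the multi-market model of \citet{golden}, a player receives one signal in each of $M$ markets and acts on their median. Consider the version with a scalar state and no sparse corruption. Player $i$ receives $\theta+\sigma w_i^1,\dots,\theta+\sigma w_i^M$, where $M$ is odd and all the $w$'s are i.i.d.\ with a regular density $g$. Her strategy depends only on the median. This is the global game of Section~\ref{sec:model} with i.i.d.\ noise of density
\[
g_M=\frac{M!}{(k!)^2}\,G^k(1-G)^k\,g,\qquad M=2k+1 .
\]
Adding markets shrinks the noise, which has no effect on the limit. It also changes the shape of the noise.

\begin{theorem}[The number of markets]\label{thm:markets}
If a strictly supermodular game satisfies (d) of Theorem~\ref{thm:main}, the selection does not depend on $M$, for any $g$ and any costs. If it does not satisfy (d), there are a regular $g$, a nonempty open set of costs, and profiles $a\ne a'$ such that, on this set, one market selects $a$ while $M$ markets select $a'$ for all sufficiently large odd $M$.
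\end{theorem}

\begin{proof}
The first claim is contained in Theorem~\ref{thm:main}. For the second, let $\phi$ be the standard normal density. For any regular $g$, multiply the median by $2g(0)\sqrt M$. By Stirling's formula and the expansion $G(x)=\frac12+g(0)x+o(x)$, the rescaled density converges pointwise to $\phi$. By Scheff\'e's lemma it converges in $L^1$, and so does its $n$-fold product. Lemma~\ref{lem:limit} then gives $\tau(c,g_M)\to\tau(c,\phi)$, uniformly in $c$.

Proposition~\ref{prop:nec} supplies two regular densities that select different profiles throughout an open set of costs. Choose $c$ in this set at which $\phi$ selects some profile $a'$. This is possible because every line $c+\R\one$ contains only finitely many exceptions. One of the two densities, say $g$, selects a profile $a\ne a'$ on the whole set. On a small ball around $c$, the coordinates of $\tau(\cdot,\phi)$ are bounded away from zero. So $g_M$ selects $a'$ on this ball for all large odd $M$.
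\end{proof}

In this scalar model, the number of markets is therefore irrelevant for Golden's rank-one games, with or without costs. It can matter for games arbitrarily close to them, such as those of Example~\ref{ex:b}.

\section{Discussion}\label{sec:disc}

\subsection{Summary}

For finite strictly supermodular games with a scalar state, noise independence under all costs is an algebraic property of the interaction. It requires a step potential that survives the deletion of intermediate actions. Such survival comes from constant weights or from rank one, and with two players also from a splice of the two. Outside this class, arbitrarily small changes in a suitable i.i.d.\ symmetric noise law reverse the prediction at some costs.

\subsection{Open questions}

First, the proofs use strict complementarity between every pair of players. On an incomplete network the two-player exception may reappear along individual links, and we have not classified that case.

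Second, Corollary~\ref{cor:robust} leaves out spliced players. We do not know exactly which two-player interactions have a robust equilibrium under almost all costs.

Third, our converse uses arbitrary cost schedules. If costs are restricted, for instance to be linear in the action, the class of noise-independent interactions may be larger.

\end{document}
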